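\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=0.8in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\noindent
{\bf\large A classification of rate functions for moderate and large deviations of i.i.d.\ sums}

\vskip 0.4cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent {\bf Abstract}~~Let $S_n$ be the partial sums of i.i.d.\ non-degenerate real random variables. Suppose that $a_n\to\infty$, $b_{n+1}/b_n\to1$, and $S_n/b_n\to0$ in probability. With no further condition on moments or tails, we find all limits of $-a_n^{-1}\log\PP(S_n>xb_n)$, $x>0$, that take at least one finite positive value. Such a limit is a power, a rescaled Cram\'er transform, or the infimal convolution of $(x/c)^p$ and $Bx^\alpha$ with $2\le p\le\infty$ and $0\le\alpha\le1$. All of these occur. For every function of the third kind we give necessary and sufficient conditions for convergence. The truncated parabola of Li, Miao, and Qi is the case $p=2$, $\alpha=0$, and it arises only at slowly varying speeds. The case $p=2$, $0<\alpha<1$ yields a converse to the logarithmic form of Nagaev's theorem on semiexponential tails.

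\vskip 0.3cm

\noindent {\bf Running Head}:~~Classification of rate functions

\section{Introduction}

In what follows, $X,X_1,X_2,\dots$ are independent and identically distributed (i.i.d.) non-degenerate real random variables, $S_n=X_1+\cdots+X_n$, and $\log0=-\infty$. Many theorems on large and moderate deviations have the form
\begin{equation}\label{form}
\lim_{n\to\infty}\frac{\log\PP(S_n>xb_n)}{a_n}=-I(x),\qquad x>0,
\end{equation}
possibly with the exception of the discontinuity points of $I$. We call $a_n$ the speed, $b_n$ the scale, and $I$ the rate function.

The first such theorem is due to Cram\'er \cite{Cr} and Chernoff \cite{Ch}. If $\EE X=0$ and $\EE e^{sX}<\infty$ for some $s>0$, then \eqref{form} holds with $a_n=b_n=n$ and
\[
I(x)=\sup_{s\ge0}\left(sx-\log\EE e^{sX}\right).
\]
For scales between $\sqrt n$ and $n$, the usual speed is $b_n^2/n$ and the usual rate function is $x^2/(2\sigma^2)$, where $\sigma^2={\rm Var}(X)$. Ledoux \cite{Le} and Eichelsbacher and L\"owe \cite{EL} found necessary and sufficient conditions for this moderate deviation principle. Heavy tails lead instead to constants and concave powers; see Gantert \cite{Ga}, Arcones \cite{Ar}, Hu and Nyrhinen \cite{HN}, and, for a recent multivariate result, Gantert, Prochno, and Tuchel \cite{GPT}.

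Two known rate functions involve both the variance and the tail. The first comes from the work of Nagaev \cite{Na} on semiexponential laws, which was developed by Rozovskii \cite{Ro} and in \cite[Chapter 5]{BB}. Brosset, Klein, Lagnoux, and Petit \cite{BKLP} gave it the following form. Let $\EE X=0$, $\EE|X|^{2+\eps}<\infty$ for some $\eps>0$, and $\log\PP(X>z)\sim-Bz^\alpha$ with $0<\alpha<1$. Then \eqref{form} holds with $b_n=n^{1/(2-\alpha)}$, $a_n=b_n^\alpha$, and
\begin{equation}\label{nag}
I(x)=\min_{0\le y\le x}\left\{\frac{(x-y)^2}{2\sigma^2}+By^\alpha\right\}.
\end{equation}
The second appears in Li, Miao, and Qi \cite{LMQ}. They take $a_n=g(\log n)$ and $b_n=\sqrt{na_n}$, where $g$ is nondecreasing, unbounded, and regularly varying with index $\rho$. For centered $X$ with finite variance they compute the upper and lower limits in \eqref{form}. When $\log(z^2\PP(X>z))/g(\log z)\to-\lambda$, the limit exists and
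\begin{equation}\label{lmq}
I(x)=\frac{x^2}{2\sigma^2}\wedge\frac{\lambda}{2^\rho}.
\end{equation}

The purpose of \cite{LMQ} was to decide whether a moderate deviation rate must be governed by the variance alone or by the tail alone, and \eqref{lmq} shows that it need not be. One may then ask in how many ways the bulk and the tail of a distribution can combine. More generally, {\it which functions $I$ can appear in \eqref{form} when the law, the speed, and the scale are all free?} The results above start from a prescribed type of tail or of limit, and we know of no earlier answer to this question.

We answer it for all scales with $b_{n+1}/b_n\to1$ and $S_n/b_n\to0$ in probability. Apart from limits with values in $\{0,\infty\}$, powers, and Cram\'er transforms, there is exactly one family, with two shape parameters. It contains \eqref{nag} and \eqref{lmq}, as well as members that require infinite variance. For example, $x^{3/2}$ and $x^3\wedge1$ are rate functions in this sense, whereas $x^{3/2}\wedge1$, $x^2\wedge\sqrt x$, and $\log(1+x)$ are not. We also find the domain of attraction of every member of the family.

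These results parallel the description of the stable laws and their domains of attraction \cite{GK}. The analogy between convolution and infimal convolution, with powers in the role of stable laws, is familiar from idempotent probability; see Akian, Quadrat, and Viot \cite{AQV}.

Section 2 contains the statements and Section 3 three lemmas. The classification is proved in Section 4, the criterion for attraction in Section 5, and the remaining two theorems in Section 6. We separate small and large summands as in \cite{Na,BKLP,LMQ}, and apply Cram\'er's change of measure to the truncated variables; compare Hahn and Klass \cite{HK}. A convergence of types argument in the spirit of Lamperti \cite{La} then gives a scaling equation for $I$. When $a_n$ and $b_n$ both have index one, every convex function solves this equation, and a separate argument is needed.

\section{Statement of the main results}

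We assume that $\PP(X>0)>0$, since otherwise the probabilities in \eqref{form} vanish. The positive sequences $a_n$ and $b_n$ are subject to
\begin{equation}\label{A}
a_n\to\infty,\qquad \frac{b_{n+1}}{b_n}\to1,\qquad \frac{S_n}{b_n}\to0\ \mbox{ in probability}.
\end{equation}
Put
\[
I_n(x)=-\frac{\log\PP(S_n>xb_n)}{a_n},\qquad \tau_n=\frac{a_n}{b_n},\qquad \varphi(z)=e^z-1-z .
\]
We write $c_n\in RV_\gamma$ if $c_{[tn]}/c_n\to t^\gamma$ for all $t>0$.

Let $\mathcal M$ be the class of nondecreasing left-continuous $f:[0,\infty)\to[0,\infty]$ with $f(0)=0$. For $f\in\mathcal M$, the notation $f_n\Rightarrow f$ means convergence in $[0,\infty]$ at every continuity point $x>0$ of $f$. We call $f$ {\it nontrivial} if $0<f(x)<\infty$ for some $x$. For $x\ge0$ set
\[
(f\oplus h)(x)=\min_{0\le y\le x}\{f(x-y)+h(y)\},\qquad f^*(x)=\sup_{\theta\ge0}\{\theta x-f(\theta)\}.
\]
We use the conventions $0^0=0$ and $\infty\cdot0=0$. A {\it power} is a function $Bx^\alpha$ with $0<B<\infty$ and $0\le\alpha<\infty$. A {\it mixed function} is one of the form
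\begin{equation}\label{R}
R=C_{q,D}\oplus Bx^\alpha,\qquad C_{q,D}(x)=\sup_{\theta\ge0}(\theta x-D\theta^q),
\end{equation}
where
\[
1\le q\le2,\qquad 0\le\alpha\le1,\qquad 0<B,D<\infty.
\]
For $q>1$, $C_{q,D}$ is a positive multiple of $x^p$ with $p=q/(q-1)\ge2$. The function $C_{1,D}$ equals $0$ on $[0,D]$ and $\infty$ elsewhere, which is the case $p=\infty$. To \eqref{R} we attach the condition
\begin{equation}\label{N}
b_n\in RV_H,\qquad a_n\in RV_{\alpha H},\qquad a_n=o(n\wedge b_n),\qquad\mbox{where } H=\frac1{q-\alpha(q-1)}.
\end{equation}

The first theorem lists the possible limits.

\begin{theorem}\label{T1}
Assume \eqref{A}, and let $I_n\Rightarrow I$, where $I\in\mathcal M$ is nontrivial. Then at least one of the following holds.

\noindent{\bf (i)}~~$I$ is a power.

\noindent{\bf (ii)}~~$I$ is a mixed function \eqref{R}, and \eqref{N} holds.

\noindent{\bf (iii)}~~$\EE X=0$, $\EE e^{sX}<\infty$ for some $s>0$, $a_n\sim an$ and $b_n\sim bn$ for some $a,b\in(0,\infty)$, and
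\[
I(x)=\frac1a\,\sup_{s\ge0}\left(sbx-\log\EE e^{sX}\right).
\]
\end{theorem}

\begin{remark}
If \eqref{A} holds and $S_n/b_n$ satisfies a large deviation principle with speed $a_n$ and good rate function $\mathcal I$, then $I_n\Rightarrow I$ with $I(x)=\inf_{y\ge x}\mathcal I(y)$. So Theorem \ref{T1} applies to such principles. Left tails are covered by passing to $-X$.
\end{remark}

\begin{remark}
The condition $b_{n+1}/b_n\to1$ cannot be dropped. Let $a_n=n!$, $b_n=(n!)^2$, and $\PP(X=b_k)=e^{-a_k}$ for $k\ge1$, with the remaining mass at $0$. The summands of $S_n$ below $b_n$ add up to at most $b_n/n$, and a summand above $b_n$ is present with probability at most $2ne^{-(n+1)a_n}$. Exactly $r$ summands equal $b_n$ with probability $e^{-(r+o(1))a_n}$. Hence $S_n/b_n\to0$ in probability and $I_n\Rightarrow\lceil x\rceil$.
\end{remark}

The second theorem describes the domain of attraction of each mixed function by one condition on the bulk and one on the right tail.

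\begin{theorem}\label{T2}
Assume \eqref{A}, and let $R$ be the mixed function \eqref{R}. Then $I_n\Rightarrow R$ if and only if \eqref{N} holds,
\begin{equation}\label{V}
\Psi_n(\theta):=\frac n{a_n}\,\EE\left[\varphi(-\theta\tau_n|X|);\,|X|\le b_n\right]\to D\theta^q\quad\mbox{for all }\theta>0,
\end{equation}
and
\begin{equation}\label{T}
\left\{
\begin{array}{ll}
\displaystyle -\frac{\log\left(n\PP(X>b_n)\right)}{a_n}\to B&\mbox{if }\alpha<1,\\[4mm]
\displaystyle \beta_n:=\inf_{1/a_n\le y\le1}\frac{-\log\PP(X>yb_n)}{ya_n}\to B\quad&\mbox{if }\alpha=1.
\end{array}
\right.
\end{equation}
\end{theorem}

The functions in Theorem \ref{T1}(iii) occur by Cram\'er's theorem. Together with the next result, this shows that the list cannot be shortened.

\begin{theorem}\label{T3}
For every power and every mixed function $I$ there are $X$, $a_n$, and $b_n$ that satisfy \eqref{A} and $I_n\Rightarrow I$.
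\end{theorem}

Finally we return to the setting of \cite{LMQ}, with $g(\log n)$ replaced by a general speed.

\begin{theorem}\label{T4}
Let $\EE X=0$ and $\EE X^2=\sigma^2\in(0,\infty)$. Let $a_n\to\infty$, $a_n=o(n)$, $a_{n+1}/a_n\to1$, and $b_n=\sqrt{na_n}$.

\noindent{\bf (i)}~~If the limit \eqref{form} exists for all $x>0$, then $I\equiv0$, or $I(x)\equiv x^2/(2\sigma^2)$, or $I$ is given by \eqref{nag} with some $0\le\alpha\le1$ and $0<B<\infty$.

\noindent{\bf (ii)}~~For such $\alpha$ and $B$, \eqref{form} holds for all $x>0$ with the rate function \eqref{nag} if and only if $a_n\in RV_{\alpha/(2-\alpha)}$ and \eqref{T} holds.
\end{theorem}

\begin{remark}
{\bf (i)}~~For $\alpha=0$, \eqref{nag} equals $x^2/(2\sigma^2)\wedge B$. Under the hypotheses of Theorem \ref{T4}, this truncated parabola therefore occurs exactly when $a_n$ is slowly varying and $\log(n\PP(X>\sqrt{na_n}))\sim-Ba_n$.

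\noindent{\bf (ii)}~~For $0<\alpha<1$, \eqref{N} and \eqref{T} give $-\log\PP(X>b_n)\sim Ba_n$, so $-\log\PP(X>z)$ is regularly varying with index $\alpha$. Thus, under \eqref{A}, only semiexponential tails can produce Nagaev's rate function.
\end{remark}

\section{Preliminary lemmas}

In Sections 3--5 we assume \eqref{A}. Since $X$ is non-degenerate, $b_n\to\infty$. The classical criterion for the weak law of large numbers \cite{GK} gives, for every $\delta>0$,
\begin{equation}\label{wlln}
n\PP(|X|>\delta b_n)\to0,\qquad \frac n{b_n}\EE[X;|X|\le\delta b_n]\to0,\qquad \frac n{b_n^2}\EE[X^2;|X|\le\delta b_n]\to0.
\end{equation}
Hence $n=o(b_n^2)$, and $S_N/b_n\to0$ in probability whenever $N=O(n)$. The uniform convergence theorem and Potter's bounds apply to regularly varying sequences \cite[Sections 1.5 and 1.9]{BGT}.

The operation $\oplus$ is commutative and associative on $\mathcal M$. It commutes with increasing limits, because it is a minimum of lower semicontinuous functions over a compact interval. For convex $K\in\mathcal M$, put $K_t(x)=tK(x/t)$ and $\kappa=\lim_{x\to\infty}K(x)/x\in[0,\infty]$. Then
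\begin{equation}\label{conv}
K_s\oplus K_t=K_{s+t},\qquad K_t\oplus\kappa x=K_t,\qquad K_t(x)\uparrow\kappa x\ \mbox{ as }t\downarrow0.
\end{equation}

For $s,\theta\ge0$, $y>0$, and $\delta\in\{1,1/2,1/3,\dots\}$, define
\[
M(s,c)=\EE[e^{sX};|X|\le c],\quad L_n^\delta(\theta)=\frac n{a_n}\log M(\theta\tau_n,\delta b_n),\quad j_n(y)=-\frac{\log(n\PP(X>yb_n))}{a_n}.
\]
Since $\PP(X>0)>0$, there is $c_0>0$ such that, for large $n$ and uniformly in $s\ge0$,
\begin{equation}\label{c0}
M(s,\delta b_n)\ge c_0,\qquad \EE[e^{sX};X\le\delta b_n]=(1+o(1/n))M(s,\delta b_n).
\end{equation}
The function $L_n^\delta$ is smooth and convex with $L_n^\delta(0)\le0$, so $L_n^\delta(\theta)/\theta$ is nondecreasing. By \eqref{wlln}, its value and its derivative at $0$ both tend to $0$.

We call a subsequence {\it admissible} if, along it, $j_n\Rightarrow j\in\mathcal M$ and $L_n^\delta(\theta)\to\Lambda^\delta(\theta)\in[0,\infty]$ for all $\theta$ and $\delta$. By Helly's theorem, every subsequence contains an admissible one. To an admissible subsequence we attach
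\[
\Lambda=\lim_{\delta\downarrow0}\Lambda^\delta,\qquad K=\Lambda^*,\qquad J_0(y)=\inf\Big\{\sum_{i=1}^kj(y_i):k\ge1,\ y_i>0,\ \sum_{i=1}^ky_i\ge y\Big\},
\]
and we let $J\in\mathcal M$ be the left-continuous version of $J_0$. The function $J$ is subadditive, so $J\oplus J=J$. Also $J(y)\le j(y)\le\liminf j_n(y)$ for every $y>0$. The function $\Lambda$ is convex and nondecreasing, so $\Lambda=K^*$ on any interval $(0,B)$ on which $K^*$ is finite.

\begin{lemma}\label{L1}
Along an admissible subsequence, if $N/n\to t\in(0,\infty)$, then
\[
-a_n^{-1}\log\PP(S_N>xb_n)\Rightarrow (K_t\oplus J)(x).
\]
\end{lemma}

\noindent{\it Proof}~~{\bf The upper bound.} Say that events $A_n$ have exponent at least $c$ if $\liminf(-a_n^{-1}\log\PP(A_n))\ge c$. Fix $x>\delta$ and an integer $r\ge x/\delta$. Call a summand large if it exceeds $\delta b_n$. The event that there are at least $r$ large summands has exponent at least $rj(\delta)\ge J(x)$. The event that some summand exceeds $xb_n$ has exponent at least $j(x)\ge J(x)$.

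Outside these events there are $k<r$ large summands. They lie in intervals $(y_ib_n,(y_i+\delta/r)b_n]$, where the $y_i\in[\delta,x]$ are multiples of $\delta/r$. There are finitely many such configurations. With $y=\sum y_i$, each one contributes to $\PP(S_N>xb_n)$ at most
\[
\prod_{i=1}^k\big(N\PP(X>y_ib_n)\big)\cdot\PP\Big(S_{N-k}>(x-\delta-y)b_n,\ \max_{i\le N-k}X_i\le\delta b_n\Big).
\]
By the exponential Markov inequality and \eqref{c0}, the last event has exponent at least $((\Lambda^\delta)^*)_t((x-\delta-y)^+)$. Hence $\{S_N>xb_n\}$ has exponent at least $\big(((\Lambda^\delta)^*)_t\oplus J\big)(x-\delta)$. As $\delta\downarrow0$ we have $(\Lambda^\delta)^*\uparrow K$, so this bound increases to $(K_t\oplus J)(x)$.

{\bf The lower bound.} Let $K_t(u)<\infty$ and $\eps>0$. We first show that, for all small $\delta$,
\begin{equation}\label{small}
\liminf\frac1{a_n}\log\PP\Big(S_N>(u-2\eps)b_n,\ \max_{i\le N}|X_i|\le\delta b_n\Big)\ge-K_t(u)-\eps.
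\end{equation}
If $u<2\eps$, the probability tends to $1$. Otherwise put $v=u-\eps>0$ and $f_n(\theta)=\theta v-(N/n)L_n^\delta(\theta)$. This function is concave, and
\[
f_n(0)\ge0,\qquad f_n'(0)\to v,\qquad \lim f_n(\theta)\le K_t(u)-\eps\theta.
\]
For large $n$ it therefore attains its maximum at a point $\vartheta_n\in(0,\Theta)$, where $\Theta=(K_t(u)+1)/\eps$. Since $f_n'\le v+o(1)$, comparison with the points of a fine finite grid in $[0,\Theta]$ gives $\limsup f_n(\vartheta_n)\le K_t(u)$.

Let $s=\vartheta_n\tau_n$ and $c=\delta b_n$. Give the summands the law $e^{sz}1_{\{|z|\le c\}}\PP(X\in dz)/M(s,c)$. Since $f_n'(\vartheta_n)=0$, the new mean of $S_N$ is $vb_n$. For $|z|\le c$ we have $z^2(e^{sz}-1)\le cz(e^{sz}-1)$. So the new variance of $S_N$ is at most
\[
cvb_n+\frac{N\,\EE[X^2-cX;|X|\le c]}{M(s,c)}=(\delta v+o(1))b_n^2,
\]
by \eqref{wlln} and \eqref{c0}. Thus $|S_N/b_n-v|<2\sqrt{\delta v}$ has new probability at least $1/2$ for large $n$. Undoing the change of measure,
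\[
\PP\Big(S_N>(v-2\sqrt{\delta v})b_n,\ \max_{i\le N}|X_i|\le c\Big)\ge\frac12\exp\left\{-a_n\big(f_n(\vartheta_n)+2\Theta\sqrt{\delta v}\big)\right\}.
\]
This proves \eqref{small}, because $\Theta$ does not depend on $\delta$.

Now let $x'>x+3\eps$ and $(K_t\oplus J)(x')=K_t(u)+J(y)<\infty$, where $u+y=x'$. Choose $k\ge0$ continuity points $y_i>0$ of $j$ with $\sum y_i\ge y-\eps$ and $\sum j(y_i)\le J(y)+\eps$. Take $\delta$ small and below all the $y_i$. Require $k$ summands to exceed $y_1b_n,\dots,y_kb_n$ respectively, and the other $N-k$ to satisfy the event in \eqref{small}. The $\binom Nk$ choices of positions give disjoint subsets of $\{S_N>xb_n\}$. Hence
\[
\limsup\left(-a_n^{-1}\log\PP(S_N>xb_n)\right)\le(K_t\oplus J)(x')+2\eps.
\]
Let $\eps\downarrow0$ and then $x'\downarrow x$.~$\Box$

\begin{lemma}\label{L2}
Let $I_n\Rightarrow I$, where $I$ is nontrivial and not a power. Then $a_n\in RV_\gamma$ and $b_n\in RV_H$ for some $\gamma\ge0$ and $H\ge1/2$. Moreover, for every admissible subsequence,
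\begin{equation}\label{scale}
(K_t\oplus J)(x)=t^\gamma I(t^{-H}x),\qquad t>0,\ x\ge0.
\end{equation}
\end{lemma}

\noindent{\it Proof}~~Let $G$ be the multiplicative group of pairs $(u,v)\in(0,\infty)^2$ with $I(vx)=uI(x)$ for all $x$. As $I$ is nontrivial, $u$ is a nondecreasing multiplicative function of $v$ on $G$. If $G$ were uncountable, its second coordinates would be dense in $(0,\infty)$. We would then have $u=v^\alpha$ for some $\alpha\ge0$, and the monotone function $I$ would be a power. So $G$ is countable.

By Lemma \ref{L1}, $I=K\oplus J$. For an integer $k\ge1$, the function $K_k\oplus J$ is therefore the $k$-fold infimal convolution $I^{(k)}$ of $I$, whichever admissible subsequence is used. Consequently, if $m/n\to k$ and $b_m/b_n\to v\in(0,\infty)$ along some sequence of pairs with $n\to\infty$, then
\begin{equation}\label{types}
\frac{a_m}{a_n}I_m(x)\to I^{(k)}(vx)\quad\mbox{for all but countably many }x.
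\end{equation}

We claim that
\begin{equation}\label{slow}
n\to\infty\mbox{ and }m/n\to1\quad\mbox{imply}\quad b_m/b_n\to1\mbox{ and }a_m/a_n\to1.
\end{equation}
Suppose that $b_m/b_n$ stays away from $1$, on one side of it, along such a sequence. Since $b_{i+1}/b_i\to1$, for every $v$ close to $1$ on that side there are indices $m'$ between $n$ and $m$ with $b_{m'}/b_n\to v$. By left continuity, $I$ is finite and positive on some interval. So if $v$ is close enough to $1$, \eqref{types} shows that $a_{m'}/a_n$ has a limit $u\in(0,\infty)$, and then that $(u,v)\in G$. This contradicts countability. Hence $b_m/b_n\to1$, and \eqref{types} gives $a_m/a_n\to1$.

Fix $k$. By \eqref{slow}, the points $z_n=(a_{kn}/a_n,b_{kn}/b_n)$ stay in a compact subset of $(0,\infty)^2$, and $z_{n+1}-z_n\to0$. Their set of limit points is thus connected. By \eqref{types} it lies in one coset of $G$, so it is a single point.

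It follows from this and \eqref{slow} that $\lim a_{[tn]}/a_n$ exists in $(0,\infty)$ for rational $t>0$. The limit is multiplicative in $t$, and it is continuous at $1$ by \eqref{slow}. So it equals $t^\gamma$ for some $\gamma$, and \eqref{slow} extends the convergence to all real $t>0$. The same argument gives $b_n\in RV_H$. We have $\gamma\ge0$ because $a_n\to\infty$, and $H\ge1/2$ because $n=o(b_n^2)$. Finally, Lemma \ref{L1} with $N=[tn]$ gives \eqref{scale}.~$\Box$

\begin{lemma}\label{L3}
Let $a_n=o(n)$. Along an admissible subsequence, the following hold for $\theta>0$.

\noindent{\bf (i)}~~$\Lambda^\delta(\theta)=\lim(n/a_n)\,\EE[\varphi(\theta\tau_nX);|X|\le\delta b_n]$.

\noindent{\bf (ii)}~~If $\Lambda(\theta)=D\theta^q$ on an interval $(0,B)$, with $0<D<\infty$, then $q\le2$.

\noindent{\bf (iii)}~~$\limsup\Psi_n(\theta)\le\Lambda^\delta(\theta)$. Moreover $\Psi_n(\theta)\to\Lambda^\delta(\theta)$ if, for every $\eps>0$,
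\begin{equation}\label{mid}
g_n(\eps)+\int_\eps^{\delta a_n}g_n(u)\,du\to0,\qquad\mbox{where } g_n(u)=\frac n{a_n}e^{\theta u}\PP(X>u/\tau_n).
\end{equation}

\noindent{\bf (iv)}~~Suppose that $1/(2\tau_n)\le z_n\le\delta b_n$, $\PP(X>z_n)\ge e^{-\theta\tau_nz_n}$, and $e^{\theta\tau_nz_n}\PP(X>\delta b_n)\to0$. Then $\Lambda^\delta(\theta)=\infty$.
\end{lemma}

\noindent{\it Proof}~~(i) By \eqref{wlln}, the expression under the limit differs by $o(1)$ from $w_n=(n/a_n)(M(\theta\tau_n,\delta b_n)-1)$. We have $L_n^\delta(\theta)=(n/a_n)\log(1+w_na_n/n)$ and $a_n/n\to0$. So $w_n$ and $L_n^\delta(\theta)$ have the same limit, finite or not.

(ii) We use the identity
\begin{equation}\label{rep}
\frac{\varphi(\theta z)}{\theta^2}=z^2\int_0^1(1-w)e^{w\theta z}\,dw .
\end{equation}
By (i) and the Cauchy--Schwarz inequality, $h(\theta)=\Lambda(\theta)/\theta^2$ satisfies $h(2\theta)^2\le h(\theta)h(3\theta)$ for $3\theta<B$. This says that $4^{q-2}\le3^{q-2}$.

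(iii) The range $\delta b_n<|X|\le b_n$ contributes at most $\theta n\PP(|X|>\delta b_n)\to0$ to $\Psi_n(\theta)$. Since $\varphi(-|z|)\le\varphi(z)$, the first assertion follows from (i). The integrands $\varphi(\theta\tau_nX)$ and $\varphi(-\theta\tau_n|X|)$ agree for $X\le0$. By \eqref{rep}, their ratio lies in $[1,e^{2\theta\eps}]$ for $0<X\le\eps/\tau_n$. On the remaining range both are at most $e^{\theta\tau_nX}$, and integration by parts gives
\[
\frac n{a_n}\EE[e^{\theta\tau_nX};\eps/\tau_n<X\le\delta b_n]\le g_n(\eps)+\theta\int_\eps^{\delta a_n}g_n(u)\,du\to0.
\]
Now let $\eps\downarrow0$.

(iv) The function $e^{-z}\varphi(z)$ increases on $(0,\infty)$. So the expectation in (i) is at least
\[
\varphi(\theta\tau_nz_n)\big(\PP(X>z_n)-\PP(X>\delta b_n)\big)\ge e^{-\theta/2}\varphi(\theta/2)-o(1),
\]
while $n/a_n\to\infty$.~$\Box$

\section{Proof of Theorem \ref{T1}}

Suppose that $I$ is not a power. Take $\gamma$ and $H$ from Lemma \ref{L2}, and put $\alpha=\gamma/H$ and $F_t(x)=t^\gamma I(t^{-H}x)$. For an admissible subsequence let $\hat J=\kappa x\oplus J$. By \eqref{conv} and \eqref{scale},
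\[
F_t=K_t\oplus\hat J,\qquad F_t\uparrow\hat J\ \mbox{ as }t\downarrow0.
\]
So $\hat J$ does not depend on the subsequence, $\hat J\ge I$, and $\hat J(x)=s^\gamma\hat J(s^{-H}x)$ for all $s>0$. Therefore
\begin{equation}\label{Jhat}
\hat J(x)=Bx^\alpha\quad\mbox{for some }B\in(0,\infty].
\end{equation}
Since $\hat J$ is subadditive, $B<\infty$ implies $\alpha\le1$. This leaves two cases.

\vskip 0.2cm
\noindent{\it Case I}~~$B<\infty$ and $\alpha<1$.

As $t\downarrow0$,
\[
t^{\gamma-1}I(t^{1-H}x)=t^{-1}F_t(tx)=(K\oplus t^{\alpha-1}\hat J)(x)\uparrow K(x).
\]
So $K$ does not depend on the subsequence either, and
\[
K(x)=s^{\gamma-1}K(s^{1-H}x),\qquad s>0.
\]
On $(0,\infty)$, $K$ is neither identically $0$ nor identically $\infty$, because $I=K\oplus\hat J$ is neither zero nor a power.

If $H=1$, then $\gamma<1$ and $K$ takes only the values $0$ and $\infty$. Thus $K=C_{1,D}$ for some $D\in(0,\infty)$, and we put $q=1$.

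If $H\ne1$, then $K(x)=Ax^p$ with $0<A<\infty$ and $p=(1-\gamma)/(1-H)$. Convexity gives $p\ge1$, while $p-1=H(1-\alpha)/(1-H)\neq0$. So $p>1$ and $H<1$. Thus $K=C_{q,D}$ with $q=p/(p-1)=(1-\gamma)/(H-\gamma)$.

In both situations $H=1/(q-\alpha(q-1))$ and $\gamma<H\le1$, so \eqref{N} holds. Also $\Lambda(\theta)=K^*(\theta)=D\theta^q$, and Lemma \ref{L3}(ii) gives $q\le2$. This is alternative (ii).

\vskip 0.2cm
\noindent{\it Case II}~~$B=\infty$ or $\alpha=1$.

Now $\hat J(x)=Bx$. Hence $I=K\oplus Bx$ is convex, and $t^\gamma I(t^{-H}x)=F_t(x)=tI(x/t)$. If $H\ne1$, this identity makes $I$ a power. So $H=1$, and then $\gamma=1$. In particular, $\tau_n$ is slowly varying and $I(x)/x\uparrow B$ as $x\to\infty$.

Put $\Phi=I^*$, so that $I=\Phi^*$. The function $\Phi$ is finite on $(0,B)$ and infinite beyond $B$. On $(0,B)$ it equals $K^*$, and hence $\Lambda$. It does not vanish identically there, since otherwise $I(x)=Bx$ would be a power or trivial.

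Every admissible subsequence has $j\ge J\ge\hat J$. Therefore, along the full sequence,
\begin{equation}\label{tail}
\liminf_{n\to\infty}j_n(y)\ge By,\qquad y>0.
\end{equation}
Let $\theta<B$, and cut $(\delta,1]$ into finitely many intervals $(y,y']$ with $\theta y'<By$. By \eqref{tail} and \eqref{wlln},
\[
\EE[e^{\theta\tau_nX};\delta b_n<|X|\le b_n]=o(1/n).
\]
So $\Lambda^\delta(\theta)$ does not depend on $\delta$, by \eqref{c0}. Consequently, along the full sequence,
\begin{equation}\label{Lconv}
L_n^1(\theta)\to\Phi(\theta),\qquad0<\theta<B.
\end{equation}
By convexity the convergence is locally uniform.

Next we compare truncations at distant indices. Fix $\theta_1<B$. Let $m>n$, $b_m\ge b_n$, and $0\le s\le\theta_1\min_{n\le k<m}\tau_k$. The intervals $(b_k,b_{k+1}]$, $n\le k<m$, cover $(b_n,b_m]$. Hence
\[
0\le M(s,b_m)-M(s,b_n)\le\PP(X<-b_n)+\sum_{k\ge n}e^{\theta_1\tau_kb_{k+1}}\PP(X>b_k).
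\]
The right side is $o(1/n)$, by \eqref{wlln} and \eqref{tail} and because $\tau_kb_{k+1}\sim a_k\in RV_1$. Thus, uniformly in such $m$ and $s$,
\begin{equation}\label{comp}
\log M(s,b_m)=\log M(s,b_n)+o(1/n).
\end{equation}

\vskip 0.2cm
\noindent{\it Case II(a)}~~$\tau_n\to\tau\in(0,\infty)$.

For $0<s<B\tau$, let $m\to\infty$ in \eqref{comp} and use \eqref{Lconv}. We obtain
\[
\log\EE e^{sX}=\frac{a_n}n\big(\Phi(s/\tau)+o(1)\big)<\infty .
\]
Choosing $s$ with $\Phi(s/\tau)>0$ shows that $a_n/n\to a\in[0,\infty)$. If $a=0$, then $\EE e^{sX}=1$ on an interval and $X$ is degenerate. So $a>0$ and $b_n/n\to b=a/\tau$. As $\EE X^+<\infty$ and $S_n/n\to0$ in probability, $\EE X=0$. Cram\'er's theorem on the real line \cite[Theorem 2.2.3]{DZ} now gives alternative (iii).

\vskip 0.2cm
\noindent{\it Case II(b)}~~$\tau_n$ has no limit in $(0,\infty)$.

Then $\log\tau_n$ is not a Cauchy sequence. So there is $r_0>1$ such that
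\[
m=m(n)=\min\{k>n:\ \tau_k/\tau_n\notin(1/r,r)\}
\]
is finite for all $r\in(1,r_0)$ and all $n$. Choose $\theta_0<B$ with $\Phi(\theta_0)>0$, and decrease $r_0$ so that $r_0^2\theta_0<B$.

Since $\tau_n$ is slowly varying, $m/n\to\infty$, and the only possible limit points of $\tau_m/\tau_n$ are $r$ and $1/r$. In particular $a_m/a_n\to\infty$ and $b_m/b_n\to\infty$. With $w_n=(a_m/m)/(a_n/n)$, relation \eqref{comp} gives
\begin{equation}\label{two}
L_n^1(\theta)=w_nL_m^1(\theta\tau_n/\tau_m)+o(1),\qquad0<\theta<B/r.
\end{equation}
Pass to a subsequence on which $\tau_m/\tau_n$ converges. Taking $\theta=r\theta_0$ in \eqref{two} and using \eqref{Lconv}, we see that $w_n$ has a limit in $(0,\infty)$. Whichever limit $\tau_m/\tau_n$ has, there is then $c(r)\in(0,\infty)$ with
\[
\Phi(r\theta)=c(r)\Phi(\theta),\qquad0<\theta<B/r^2.
\]
This holds for every $r\in(1,r_0)$. So $\Phi>0$ on $(0,B)$, and the continuous function $v\mapsto\log\Phi(e^v)$ has locally vanishing second differences and is affine. Thus $\Phi(\theta)=D\theta^q$ on $(0,B)$, with $q\ge1$ by convexity, and
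\[
I(x)=\sup_{0\le\theta<B}(\theta x-D\theta^q)=(C_{q,D}\oplus Bx)(x).
\]
Here $B<\infty$, since $C_{q,D}$ is a power or trivial. It remains to prove that $\tau_n\to0$, $a_n=o(n)$, and $q\le2$.

Fix $r\in(1,r_0)$. Suppose that $\tau_m/\tau_n\to r$ along a subsequence, and take $\theta\in(B,rB)$. By Markov's inequality and \eqref{c0},
\[
\PP(S_n>xb_n)\le n\PP(X>b_m)+\exp\left\{-a_n\big(\theta x-w_nL_m^1(\theta\tau_n/\tau_m)+o(1)\big)\right\}.
\]
The first term is eventually at most $e^{-Ba_m/2}$, and $a_m/a_n\to\infty$. In the second term, $w_nL_m^1(\theta\tau_n/\tau_m)$ is bounded because $\theta/r<B$. So $I(x)\ge\theta x-C$ for a constant $C$, which contradicts $I(x)\le Bx$.

Hence there is $n_0$ with $\tau_{m(n)}\le\tau_n/r$ for all $n\ge n_0$. Iterating the map $n\mapsto m(n)$ shows that
\[
\tau_k\to0,\qquad \tau_k\le r\tau_i\ \mbox{ for }k\ge i\ge n_0.
\]
For $0<\theta<B/r$ we may therefore apply \eqref{comp} with $s=\theta\tau_k$ and with $k$ in place of $m$. Since $M(\theta\tau_k,b_n)\to M(0,b_n)\le1$ as $k\to\infty$, this gives
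\[
\limsup_{k\to\infty}\frac{a_k}kL_k^1(\theta)=\limsup_{k\to\infty}\log M(\theta\tau_k,b_k)\le o(1/n).
\]
Let $n\to\infty$. As $L_k^1(\theta)\to D\theta^q>0$, we get $a_k=o(k)$. So \eqref{N} holds with $\alpha=1$, and Lemma \ref{L3}(ii) gives $q\le2$. This is alternative (ii).~$\Box$

\section{Proof of Theorem \ref{T2}}

We first note that $R$ determines its four parameters and is not a power. Indeed, $R(x)\sim Bx^\alpha$ as $x\to\infty$, because $C_{q,D}$ grows faster than linearly. If $q>1$, then $R=C_{q,D}$ near $0$. If $q=1$, then $R(x)=B((x-D)^+)^\alpha$.

Nor is $R$ of the form in Theorem \ref{T1}(iii). Convexity would force $\alpha=1$. Conjugation would then give $\EE e^{sX}=\exp(cs^q)$ for $0<s<s_0$ and $\EE e^{sX}=\infty$ for $s>s_0$, with $0<s_0<\infty$. This is impossible, since a finite abscissa of convergence of the Laplace transform of a positive measure is a singular point \cite[Chapter II, Theorem 5b]{Wi}.

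Consequently, if $I_n\Rightarrow R$, we are in Case I of Section 4 when $\alpha<1$ and in Case II(b) when $\alpha=1$, with the same parameters. In particular \eqref{N} is necessary, and we assume it from now on.

\vskip 0.2cm
\noindent{\bf (i) The case $\alpha<1$.}~~We begin with two consequences of \eqref{T}. First, apply \eqref{T} at the index $[tn]$. This gives $j_n(b_{[tn]}/b_n)\to Bt^{\alpha H}$, and so by monotonicity
\begin{equation}\label{jlim}
j_n(y)\to By^\alpha,\qquad y>0.
\end{equation}
Second, along every admissible subsequence,
\begin{equation}\label{PsiL}
\Psi_n(\theta)\to\Lambda(\theta),\qquad\theta>0.
\end{equation}
To see this, fix $\eta\in(\alpha,1)$ and $\eps>0$. For $\eps/a_n\le y\le1$, let $m$ be the largest index with $b_m\le yb_n$. Since $yb_n\ge\eps/\tau_n\to\infty$, we have $m\to\infty$ and $b_m\sim yb_n$ uniformly in $y$, and $m\le2n$ for large $n$. As $H\ge1/2$, Potter's bounds give $n/m\le Cy^{-3}$ and $a_m\ge cy^\eta a_n$ for large $n$, with positive constants that do not depend on $\eps$. By \eqref{T}, with $c_1=Bc/4$,
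\[
n\PP(X>yb_n)\le\frac nm e^{-Ba_m/2}\le Cy^{-3}\exp(-2c_1a_ny^\eta).
\]
If $\theta\delta^{1-\eta}\le c_1$, we take $y=u/a_n$ and obtain
\[
\sup_{\eps\le u\le\delta a_n}g_n(u)\le C(a_n/\eps)^3\exp\left(-c_1\eps^\eta a_n^{1-\eta}\right)=o(1/a_n).
\]
So \eqref{mid} holds for all small $\delta$, and Lemma \ref{L3}(iii) gives \eqref{PsiL}.

{\it Sufficiency.} By \eqref{V}, \eqref{jlim}, and \eqref{PsiL}, every admissible subsequence has $J(y)=By^\alpha$ and $K=C_{q,D}$. Lemma \ref{L1} gives $I_n\Rightarrow R$.

{\it Necessity.} By Case I, every admissible subsequence has $\Lambda(\theta)=D\theta^q$. Hence $\kappa=\infty$ and $j(y)\ge J(y)=\hat J(y)=By^\alpha$. Fix $y,\eps>0$. Since $J_0(y)\le J(y+)=By^\alpha$, there are $y_i$ with $\sum y_i\ge y$ and $\sum j(y_i)\le(1+\eps)By^\alpha$. With $z=\max y_i$,
\[
(1+\eps)y^\alpha\ge\sum y_i^\alpha\ge yz^{\alpha-1}.
\]
So $z\ge y(1+\eps)^{-1/(1-\alpha)}$, while $j(z)\le(1+\eps)By^\alpha$. Letting $\eps\downarrow0$ and using left continuity, we find $j(y)=By^\alpha$. This holds for every admissible subsequence, which proves \eqref{T}. Now \eqref{PsiL} gives \eqref{V}.

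\vskip 0.2cm
\noindent{\bf (ii) The case $\alpha=1$.}~~Here $a_n,b_n\in RV_1$, and $\tau_n\to0$ is slowly varying. Suppose for the moment that $\liminf\beta_n>0$ and that $\Psi_n$ is bounded at some positive argument. We claim that, along an admissible subsequence,
\begin{equation}\label{claim}
\theta<\liminf\beta_n\quad\mbox{implies}\quad\Psi_n(\theta)\to\Lambda(\theta).
\end{equation}
The first assumption implies that $\PP(X>z)$ decreases faster than any power of $z$. The second implies, by Fatou's lemma, that $n\tau_n^2/a_n$ is bounded. Let $\theta<\theta'\le\beta_n$. Then $\PP(X>u/\tau_n)\le e^{-\theta'u}$ for $1\le u\le a_n$. Hence, for $\eps\le u\le a_n$,
\[
g_n(u)\le e^\theta\frac n{a_n}\PP(X>u/\tau_n)^{1-\theta/\theta'}\le C\frac n{a_n}\frac{\tau_n^3}{u^3}\le C'\frac{\tau_n}{u^3}.
\]
So \eqref{mid} holds for every $\delta$, and \eqref{claim} follows.

{\it Sufficiency.} Condition \eqref{T} at the indices $[tn]$, together with $\log n=o(a_n)$, gives \eqref{tail}. Take an admissible subsequence. By \eqref{claim} and \eqref{V}, $\Lambda(\theta)=D\theta^q$ for $\theta<B$.

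Let $\theta>B$, fix $\delta$, and put $m=[B\delta n/(2\theta)]$. Since $\beta_m\to B$ and $\tau_m\sim\tau_n$, for large $n$ there is $z_n\in[1/\tau_m,b_m]$ with $\PP(X>z_n)\ge e^{-\theta\tau_nz_n}$. Moreover $\theta\tau_nz_n\le(B\delta/2+o(1))a_n$. By \eqref{tail}, Lemma \ref{L3}(iv) applies, and $\Lambda^\delta(\theta)=\infty$.

It follows that $K=C_{q,D}\oplus Bx=R$. As $J(y)\ge By$, we have $K\oplus J=R$. Lemma \ref{L1} gives $I_n\Rightarrow R$.

{\it Necessity.} By Case II(b), \eqref{tail} holds, and every admissible subsequence has $\Lambda^1(\theta)=\Lambda(\theta)=D\theta^q$ for $\theta<B$. If $\beta_n<\theta<B$ infinitely often, then Lemma \ref{L3}(iv) with $\delta=1$ gives $\Lambda^1(\theta)=\infty$ for some admissible subsequence. So $\liminf\beta_n\ge B$.

By Lemma \ref{L3}(iii), $\Psi_n(\theta)$ is bounded for $\theta<B$. Thus \eqref{claim} is available, and $\Psi_n(\theta)\to D\theta^q$ on $(0,B)$. By \eqref{rep}, $\Psi_n(\theta)/\theta^2$ is the Laplace transform of a positive measure on $[0,\infty)$. These transforms are analytic and locally uniformly bounded in ${\rm Re}\,\theta>0$. Vitali's theorem therefore gives \eqref{V} for all $\theta>0$.

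Finally, suppose that $\liminf\beta_n>\theta>B$ along an admissible subsequence. By \eqref{claim} and \eqref{V}, $\Lambda(\theta)<\infty$, so $\kappa\ge\theta$. Also $j(y)\ge\theta(y\wedge1)$, and hence $J(y)\ge\theta(y\wedge1)$. Then $\hat J(1)\ge\theta>B$, contrary to \eqref{Jhat}. So $\beta_n\to B$.~$\Box$

\section{Proofs of Theorems \ref{T3} and \ref{T4}}

\noindent{\it Proof of Theorem \ref{T3}}~~Replacing $(a_n,b_n)$ by $(ua_n,vb_n)$ turns $I(x)$ into $I(vx)/u$. For a mixed function this sends $(B,D)$ to $(Bv^\alpha/u,Du^{q-1}v^{-q})$. Every pair of positive numbers is reached, because $q-\alpha(q-1)\ne0$. So it suffices to give one example for each exponent of a power and one for each pair $(q,\alpha)$.

{\bf Powers.} For $\alpha=0$, take a standard Cauchy variable, $b_n=n^2$, and $a_n=\log(n+1)$.

For $\alpha>0$, let $\PP(X>z)=e^{-z^\alpha}$ for $z\ge0$, and let $a_n=n^2$. Take $b_n=n^{2/\alpha}$ if $\alpha\le1$ and $b_n=n^{1+1/\alpha}$ if $\alpha>1$. Then \eqref{A} holds. The event $S_n>xb_n$ implies $\sum X_i^\alpha>x^\alpha n^2$. Since the $X_i^\alpha$ are standard exponential, the latter event has probability $\exp\{-(x^\alpha+o(1))n^2\}$. A matching lower bound comes from $X_1>xb_n$ if $\alpha\le1$, and from $\min X_i>xb_n/n$ if $\alpha>1$.

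{\bf Mixed functions.} Let $\ell(z)=z^{1-q}$ if $q>1$ and $\ell(z)=\exp(-\sqrt{\log z})$ if $q=1$. For large real $s$ put
\[
\tau_s=s^{-(1-\alpha)H}\exp\left\{(1-2\alpha)(\log s)^{3/4}\right\},\qquad b_s=s\,\ell(1/\tau_s),\qquad a_s=\tau_sb_s.
\]
Then \eqref{N} holds, $a_s$ and $b_s$ are eventually increasing, and $\log a_s\ge\frac12(\log s)^{3/4}$ for large $s$.

Choose $X$ with $\PP(X>b_s)=e^{-a_s}$ for large $s$. If $q<2$, let $\PP(X<-z)=-\ell'(z)$ for large $z$. If $q=2$, let $X$ be bounded below. Place the remaining mass on a bounded interval so that $\EE X=0$. The right tail decreases faster than any power. Condition \eqref{T} holds with $B=1$: for $\alpha<1$ because $\log n=o(a_n)$, and for $\alpha=1$ because $\tau_s$ decreases.

There is a constant $D>0$ such that
\[
\psi(w):=\EE\varphi(-w|X|)=w^2\int_0^\infty e^{-wz}\,\EE(|X|-z)^+\,dz\sim Dw\,\ell(1/w),\qquad w\downarrow0.
\]
For $q<2$ this follows from $\EE(|X|-z)^+\sim\ell(z)$ and Karamata's Abelian theorem \cite[Section 1.7]{BGT}. For $q=2$ it follows by dominated convergence. Hence $(n/a_n)\psi(\theta\tau_n)\to D\theta^q$. Also
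\[
n\psi(1/b_n)\sim D\,\frac{\ell(a_n/\tau_n)}{\ell(1/\tau_n)}\to0,
\]
where for $q=1$ we use $\log a_n/\sqrt{\log n}\to\infty$. Since $\varphi(-u)$ is of order $u\wedge u^2$ on $(0,\infty)$, this yields
\[
\frac n{b_n^2}\EE[X^2;|X|\le b_n]+\frac n{b_n}\EE[|X|;|X|>b_n]\to0.
\]
As $\EE X=0$, it follows that $\EE|S_n|=o(b_n)$, so \eqref{A} holds. It also follows that $\Psi_n(\theta)-(n/a_n)\psi(\theta\tau_n)\to0$, so \eqref{V} holds. Theorem \ref{T2} completes the proof.~$\Box$

\vskip 0.3cm

\noindent{\it Proof of Theorem \ref{T4}}~~Condition \eqref{A} holds, $\tau_n\to0$, and $n\tau_n^2/a_n=1$. By dominated convergence, \eqref{V} holds with $q=2$ and $D=\sigma^2/2$. All the functions listed in the theorem are continuous, so for them $\Rightarrow$ is the same as pointwise convergence. Part (ii) is therefore a special case of Theorem \ref{T2}.

For (i), we work with the left-continuous version of $I$ and fix an admissible subsequence. Lemma \ref{L3}(iii) gives $\Lambda(\theta)\ge\sigma^2\theta^2/2$, so
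\[
I(x)\le K(x)\le\frac{x^2}{2\sigma^2}.
\]
If $I\not\equiv0$, then $I$ is nontrivial and Theorem \ref{T1} applies. Alternative (iii) is excluded by $a_n=o(n)$. In alternative (ii), Theorem \ref{T2} gives $q=2$ and $D=\sigma^2/2$, which is \eqref{nag}.

If $I$ is a power, the last display forces $I(x)=Ax^2$ with $0<A\le1/(2\sigma^2)$. The subadditive function $J\ge I$ must then be infinite on $(0,\infty)$. So $K=I$ and $\Lambda(\theta)=\theta^2/(4A)$. Choose $\delta$ with $\Lambda^\delta(1)<\infty$. The right side of \eqref{rep} is convex in $\theta$ and equals $z^2/2$ at $\theta=0$. By Lemma \ref{L3}(i), for $0<\theta<1$,
\[
\frac1{4A}\le\frac{\Lambda^\delta(\theta)}{\theta^2}\le(1-\theta)\frac{\sigma^2}2+\theta\Lambda^\delta(1).
\]
Letting $\theta\downarrow0$ gives $A=1/(2\sigma^2)$.~$\Box$

\end{document}
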